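# Seedless vertex nomination between weakly correlated graphs via quadratic programming and reranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known scheme for nominating vertices between two graphs embeds both graphs spectrally, solves a quadratically penalized transport problem, and then uses seed vertices to rerank the result by edge correlation. We ask whether the transport plan can itself replace the seeds, and how small the correlation $\rho$ can then be. For dense correlated generalized random dot product graphs on $n$ vertices, the answer depends on the intrinsic dimension $k$ of the latent positions. For $k<4$, the sharp threshold for nominating every vertex correctly is $n\rho^2=(4-k)\log n$. When $k\ge2$, reranking with the transport plan attains this threshold in polynomial time and without seeds. When $k<2$, the best possible rank of a single true match drops from $n^{1-k/2+o(1)}$ to $1$ at $n\rho^2=(4-2k)\log n$. For $0<k<2$ we also give a polynomial-time algorithm that succeeds at $\rho=n^{-k/4+o(1)}$, and show that low-degree polynomials fail below this exponent.

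## 1 Introduction

Two networks are often recorded on the same entities without a common labeling. Vertex nomination takes a vertex $x$ of the first network and orders the vertices of the second so that the counterpart of $x$ comes early (Lyzinski et al., 2019; Patsolic et al., 2020). Two kinds of information are available. Corresponding vertices have the same connection probabilities, and corresponding edges are correlated.

Zheng et al. (2020) use these in turn. They compute adjacency spectral embeddings and obtain nomination lists from a quadratically penalized transport plan between the two point clouds. They then rerank the lists by testing for edge correlation along the edges to seed vertices, whose counterparts are known. Their embedding bound depends on the correlation only through a factor $\sqrt{1-\rho}$, so a weak correlation helps mainly in the reranking step, which needs seeds. However, the transport plan is already a guess at the counterparts of all the vertices. Can it be used in place of the seeds, and how much correlation is then needed?

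We show that nothing is lost by this substitution when the latent positions have intrinsic dimension $2\le k<4$. A seedless polynomial-time procedure recovers the whole correspondence once $n\rho^2$ exceeds $(4-k)\log n$. Below this value every procedure fails, even if almost all vertices are seeds. The two stages are connected by a property of the quadratic penalty: its optimality condition forces the plan to put a constant fraction of its mass on the true correspondence. For $k<2$ we determine the statistical thresholds, and for $0<k<2$ we find that low-degree polynomials need a polynomially larger correlation.

For Gaussian weights and dense Erdős–Rényi graphs, the statistical threshold is $n\rho^2=4\log n$ (Ganassali, 2022; Wu et al., 2022), in agreement with our case $k=0$. The available algorithms are far from it. Those of Mao et al. (2022) and Ding and Li (2023) need constant correlation, and Ding, Du and Li (2023) give evidence that polynomially small correlation is intractable. Constant correlation is also assumed for block models (Yang et al., 2023; Chai and Rácz, 2024) and for geometric graphs (Huang, Jiao, Li and Li, 2026). For general unknown edge probabilities, Ding, Fei and Wang (2023) require $\rho\ge1-O(\log^{-2}n)$. Wang et al. (2024) allow vanishing correlation, but use attribute vertices that are already aligned. We know of no earlier polynomial-time method that matches dense graphs at their sharp statistical threshold without seeds or attributes.

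The closest statistical results concern observed features. The critical dimensions $2$ and $4$ are those of matching noisy point clouds (Kunisky and Niles-Weed, 2022) at noise variance $1/n$. Ahmad Yarandi and Ganassali (2026) treat Gaussian graphs with separately observed Gaussian features of dimension $\omega(\log n)$; see also Huang, Tian and Yang (2026). Their two thresholds have the same form as ours, with a feature signal-to-noise ratio in place of $k$, and are attained by Bayes estimators over all permutations. In our setting the features are low-dimensional and unaligned, and they must be estimated from the same edges that carry the correlation.

## 2 Methodology

Both graphs have vertex set $\{1,\dots,n\}$, and their adjacency matrices are $\mathbf A_1,\mathbf A_2$. The unknown correspondence is $\sigma$. A permutation $\pi$ has matrix $\mathbf\Pi$ with $\mathbf\Pi_{i,\pi(i)}=1$. We write $\mathcal D$ for the set of doubly stochastic matrices and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

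The procedure builds a collection of candidate permutations, selects one, and refines it. Its only input besides the graphs is the embedding dimension $d$.

### 2.1 Adjacency spectral embedding and alignment

For $s=1,2$, let $\hat{\mathbf P}_s=\hat{\mathbf U}_s\hat{\mathbf\Lambda}_s\hat{\mathbf U}_s^\top$ retain the $d$ eigenvalues of $\mathbf A_s$ of largest modulus, with the positive ones listed first. The embedding is $\hat{\mathbf X}_s=\hat{\mathbf U}_s|\hat{\mathbf\Lambda}_s|^{1/2}$. Put $\psi(y,p)=(y-p)/\sqrt{p(1-p)}$ and define the standardized residual matrices $\hat a,\hat b$ by

$$\hat a_{ij}=\psi\big(\mathbf A_1(i,j),\hat{\mathbf P}_1(i,j)\big),\qquad \hat b_{ij}=\psi\big(\mathbf A_2(i,j),\hat{\mathbf P}_2(i,j)\big).$$

Diagonal and undefined entries are set to zero.

The embeddings agree only up to an orthogonal transformation. As in Wang et al. (2022), we search over a net. Let $\mathcal W$ be an $n^{-1/2}$-net of the $d\times d$ orthogonal matrices, of size $O(n^{d(d-1)/4})$. For $\mathbf W\in\mathcal W$ define

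$$\mathbf C_{\mathbf W}(i,v)=\|(\hat{\mathbf X}_1\mathbf W)_i-(\hat{\mathbf X}_2)_v\|,\qquad \mathcal N_{\mathbf W}=\{(i,v):\mathbf C_{\mathbf W}(i,v)\le r\},$$

where $r=n^{-1/2}\log n$. We call $\pi$ *admissible for* $\mathbf W$ if every pair $(i,\pi(i))$ lies in $\mathcal N_{\mathbf W}$.

### 2.2 Quadratic program and reranking

For each $\mathbf W\in\mathcal W$ and each $\lambda=2^jn^{-1/2}$ with $0\le j\le\log_2n$, solve

$$\hat{\mathbf D}=\arg\min_{\mathbf D\in\mathcal D}\ \langle\mathbf C_{\mathbf W},\mathbf D\rangle+\lambda\|\mathbf D\|_F^2.\tag{1}$$

Up to rescaling, this is the program of Zheng et al. (2020) with no seeds. The entry $(\hat a\hat{\mathbf D}\hat b)_{iv}$ measures the correlation between the edges at $i$ and at $v$ when each pair $(j,w)$ is used as a seed with weight $\hat{\mathbf D}_{jw}$. This is a form of soft seeding (Fang et al., 2018). We record the candidate

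$$\arg\max_\pi\ \langle\hat a\hat{\mathbf D}\hat b-n\mathbf C_{\mathbf W},\mathbf\Pi\rangle.\tag{2}$$

A second kind of candidate is needed only when $k<2$. For each $\mathbf W$, let $u$ be a unit eigenvector for the largest eigenvalue of the principal submatrix of $(\mathbf A_1-\hat{\mathbf P}_1)\otimes(\mathbf A_2-\hat{\mathbf P}_2)$ indexed by $\mathcal N_{\mathbf W}$. We record the admissible permutation that maximizes $\sum_iu_{i,\pi(i)}^2$, if there is one. Eigenvectors indexed by candidate pairs go back to Leordeanu and Hebert (2005).

### 2.3 Selection and refinement

Let $g(\mathbf D)=\min_{\mathbf W\in\mathcal W}\langle\mathbf C_{\mathbf W},\mathbf D\rangle$. We select the candidate $\hat\pi$ that maximizes

$$\Phi(\pi)=\langle\hat a\mathbf\Pi\hat b,\mathbf\Pi\rangle-n\,g(\mathbf\Pi),$$

and we let $\hat{\mathbf W}$ attain $g(\hat{\mathbf\Pi})$. Starting from $\pi_0=\hat\pi$, we then iterate

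$$\pi_{t+1}=\arg\max\big\{\langle\hat a\mathbf\Pi_t\hat b,\mathbf\Pi\rangle:\pi\text{ admissible for }\hat{\mathbf W}\big\}.\tag{3}$$

This is a projected power iteration (Onaran and Villar, 2017; Araya et al., 2022) restricted to nearby pairs. The output $\hat\sigma$ is the result of $\lceil\log_2n\rceil$ steps, or $\hat\pi$ if no permutation is admissible.

### 2.4 Computational complexity

Each net point requires $O(\log n)$ convex quadratic programs and assignment problems, and one eigenvector computation in dimension at most $n^2$. Ignoring rounding, the total cost is $n^{d(d-1)/4+O(1)}$, whatever the value of $\rho$. We also consider the *exhaustive version* of the procedure, in which every permutation is a candidate. That version does not run in polynomial time.

## 3 Theoretical Results

We first describe the model, which is the dense case of the one in Zheng et al. (2020) with random latent positions.

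**Definition 1** (Latent distribution of dimension $k$). Let $\mathbf J$ be a $d\times d$ diagonal matrix with entries $+1$ followed by entries $-1$. A distribution $F$ with compact support $\mathcal X\subset\mathbb R^d$ is a *latent distribution of dimension* $k\ge0$ if the following hold for some positive constants $p_0,c,C$.

1. The second moment matrix of $F$ is invertible, and $\xi^\top\mathbf J\xi'\in[p_0,1-p_0]$ for all $\xi,\xi'\in\mathcal X$.
2. Every ball of radius $t\le1$ centered in $\mathcal X$ has $F$-measure between $ct^k$ and $Ct^k$.

**Definition 2** ($\rho$-correlated GRDPG). Let $\mathbf X$ have independent rows $X_i\sim F$, let $\mathbf P=\mathbf X\mathbf J\mathbf X^\top$, and let $\sigma$ be an independent uniform permutation. Given these, the pairs $\big(\mathbf A_1(i,j),\mathbf A_2(\sigma(i),\sigma(j))\big)$, $i<j$, are independent. Each has Bernoulli$(\mathbf P_{ij})$ marginals and correlation $\rho\in[0,1]$. Both matrices are symmetric with zero diagonal.

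Throughout, $F$ is fixed and $\rho$ may depend on $n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\rho$. "With high probability" means with probability tending to one.

Our first result concerns nominating every vertex correctly.

**Theorem 1.** *Let $0\le k<4$ and $\epsilon>0$.*

*(a) If $n\rho^2\ge(4-k+\epsilon)\log n$, then $\hat\sigma=\sigma$ with high probability. This holds for the polynomial-time procedure when $k\ge2$, and for the exhaustive version when $k<2$.*

*(b) If $n\rho^2\le(4-k-\epsilon)\log n$, then every estimator differs from $\sigma$ with high probability. This holds even if it is given $\mathbf X$ and the values of $\sigma$ outside a fixed set of $\lfloor n/\log n\rfloor$ vertices.*

The constant has a simple explanation. Latent positions can be resolved to about $n^{-1/2}$, so about $n^{2-k/2}$ pairs of vertices can be confused. The edges favor exchanging such a pair with probability about $e^{-n\rho^2/2}$.

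We next consider a single vertex of interest $x$, chosen uniformly at random. Write $\mathrm{rk}$ for the position of $\sigma(x)$ in the nomination list. If $\hat\pi$ makes $o(n)$ errors, then placing $\hat\pi(x)$ first gives $\mathrm{rk}=1$ with high probability.

**Theorem 2.** *Let $\epsilon,\eta>0$.*

*(a) If $k\ge2$, then with high probability the polynomial-time $\hat\pi$ makes at most $C\sqrt n/\rho$ errors. In particular, $n\rho^2\to\infty$ suffices for $\mathbb P(\mathrm{rk}=1)\to1$. If $k=2$ and $n\rho^2=O(1)$, no scheme has $\mathbb P(\mathrm{rk}=1)\to1$.*

*(b) If $k<2$ and $n\rho^2\ge(4-2k+\epsilon)\log n$, then with high probability the exhaustive $\hat\pi$ makes $o(n)$ errors.*

*(c) If $k<2$ and $n\rho^2\le(4-2k-\epsilon)\log n$, then every scheme has $\mathrm{rk}\ge n^{(1-k/2)(1-\eta)}$ with high probability. This holds even if the scheme receives an arbitrary additional message with $e^{o(n\log n)}$ possible values.*

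The message in (c) can contain $o(n)$ seeds and the correct alignment $\mathbf W_*\in\mathcal W$ defined in Appendix A. Sorting by $\mathbf C_{\mathbf W_*}(x,\cdot)$ gives $\mathrm{rk}\le n^{1-k/2+o(1)}$ for every $\rho$, because by (A.2) only vertices within latent distance $Cr$ of $x$ can precede $\sigma(x)$. So below the threshold, no reranking improves the exponent given by the aligned embeddings alone.

Our last result concerns computation when $k<2$. A *$\Delta$-partition* of $\mathcal X$ is the Voronoi partition of a maximal $\Delta$-separated subset. By Definition 1 it has $\Theta(\Delta^{-k})$ cells, each of diameter at most $2\Delta$ and measure $\Theta(\Delta^k)$. If $n\Delta^k$ is a positive power of $n$, then with high probability every cell contains $\Theta(n\Delta^k)$ latent positions. We then call the cells *balanced*.

**Theorem 3.** *Let $0<k<2$.*

*(a) If $\rho\ge n^{-k/4}(\log n)^{3/2}$, the polynomial-time procedure has $\hat\sigma=\sigma$ with high probability.*

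*(b) Let $\rho\le n^{-k/4-\epsilon}$, and let $\Delta=n^{-1/2-\zeta}$ with $0<\zeta<\min\{\epsilon,1/k-1/2\}$. Condition on the cell of a $\Delta$-partition occupied by each vertex of each graph, and suppose the cells are balanced. Let $x$ and $v$ be vertices of the two graphs in the same cell, and let $y=\mathbb 1\{\sigma(x)=v\}$. There is $c>0$ such that*

$$\inf_{\deg f\le n^c}\mathbb E\big(f(\mathbf A_1,\mathbf A_2)-y\big)^2\ge\operatorname{Var}(y)-o\big((\mathbb Ey)^2\big),$$

*where $f$ ranges over polynomials in the entries.*

The polynomials in (b) are told the latent positions more accurately than the embedding estimates them. Asymptotically, they still do no better than a constant guess. Like other low-degree bounds, this is evidence of hardness and not a proof that all polynomial-time algorithms fail.

### 3.1 Examples

The table gives the required size of $n\rho^2$ in some standard models satisfying Condition 1. Degree parameters are uniform on an interval. Mixed memberships are uniform on the simplex, with a nonsingular block matrix.

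| $k$ | Model | One vertex | All vertices | All vertices in polynomial time |
|---|---|---|---|---|
| 0 | Stochastic block model | $4\log n$ | $4\log n$ | not treated |
| 1 | Degree-corrected block model | $2\log n$ | $3\log n$ | $\sqrt n\log^3n$ suffices |
| 2 | Three-block mixed membership, or a spherical cap in $\mathbb R^3$ | $\omega(1)$ | $2\log n$ | $2\log n$ |
| 3 | Four-block mixed membership | $\omega(1)$ suffices | $\log n$ | $\log n$ |

## 4 Conclusion

From latent dimension two onward, the transport plan is a good enough substitute for seeds to reach the sharp statistical threshold in polynomial time. Between dimensions zero and two, the statistical and low-degree thresholds are separated by a power of $n$.

Our results assume dense graphs on a common vertex set, and we report no numerical experiments. The search over orthogonal matrices is costly unless $d$ is small, so a guarantee for point set registration in its place would be useful. Sparse graphs and partially overlapping vertex sets also remain to be studied.

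## A Proof of the upper bounds in Theorems 1 and 2

The procedure commutes with relabeling, and our arguments allow any tie-breaking, so we take $\sigma=\mathrm{id}$. Let $m(\pi)$ be the number of points moved by $\pi$, and let $L=\max\{1,n^{1-k/2}\}$.

Define $a,b$ like $\hat a,\hat b$, with $\mathbf P$ in place of $\hat{\mathbf P}_s$. Given $\mathbf X$, the vectors $(a_e,b_e)$ are independent over unordered pairs $e$. Their entries are bounded, with mean $0$ and variance $1$, and

$$\mathbb E[b_e\mid a_e]=\rho a_e,\qquad\mathbb E[a_e\mid b_e]=\rho b_e,\qquad\mathbb E[a_e^2b_e^2]\le1+C\rho.$$

Write $\mathbf P=\mathbf U\mathbf\Lambda\mathbf U^\top$ and $\mathbf Z=\mathbf U|\mathbf\Lambda|^{1/2}$. We use the following expansion from Rubin-Delanchy et al. (2022), also quoted in Appendix B of Zheng et al. (2020). With high probability there are orthogonal matrices $\mathbf W_1,\mathbf W_2$ commuting with $\mathbf J$ such that

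$$\hat{\mathbf X}_s=(\mathbf Z+\mathbf R_s)\mathbf W_s,\qquad\big\|\mathbf R_s-(\mathbf A_s-\mathbf P)\mathbf U|\mathbf\Lambda|^{-1/2}\mathbf J\big\|_{2\to\infty}\le n^{-1}(\log n)^C,$$

where $\|\cdot\|_{2\to\infty}$ is the largest row norm. The eigenvalues of $|\mathbf\Lambda|$ and of $\mathbf X^\top\mathbf X$ are of order $n$. Hence $\mathbf Z=\mathbf X\mathbf Q$ with $\|\mathbf Q\|,\|\mathbf Q^{-1}\|\le C$.

Let $\tau_i=\|(\mathbf R_1)_i\|+\|(\mathbf R_2)_i\|+n^{-1/2}$. Hoeffding's inequality bounds the rows of $\mathbf R_s$, and $\|\mathbf A_s-\mathbf P\|\le C\sqrt n$ gives $\|\mathbf R_s\|_F\le C$. So with high probability

$$\max_i\tau_i\le C\sqrt{\log n/n},\qquad\sum_i\tau_i\le C\sqrt n.\tag{A.1}$$

Let $\mathbf W_*$ be a net point nearest to $\mathbf W_1^\top\mathbf W_2$, and put $\mathbf C_*=\mathbf C_{\mathbf W_*}$. Then

$$\big|\mathbf C_*(i,v)-\|Z_i-Z_v\|\big|\le C(\tau_i+\tau_v),\qquad g(\mathbf I)\le\operatorname{tr}\mathbf C_*\le C\sqrt n.\tag{A.2}$$

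Since $\hat{\mathbf P}_s=(\mathbf Z+\mathbf R_s)\mathbf J(\mathbf Z+\mathbf R_s)^\top$, we also have

$$|\hat a_{ij}-a_{ij}|+|\hat b_{ij}-b_{ij}|\le C(\tau_i+\tau_j).\tag{A.3}$$

In particular, $\langle\hat a\mathbf\Pi\hat b,\mathbf\Pi'\rangle$ and $\langle a\mathbf\Pi b,\mathbf\Pi'\rangle$ differ by at most $Cn^{3/2}$ for all $\pi,\pi'$. Finally, define

$$h(\pi)=\sqrt n\,\min_{\mathbf O\in\mathcal W}\sum_i\|\mathbf O^\top Z_i-Z_{\pi(i)}\|,$$

which depends only on $\pi$ and $\mathbf X$. We give the main arguments first. The five lemmas they use follow in Section A.4.

### A.1 The upper bound in Theorem 2(a)

Let $\mathcal E=Cn^{3/2}\sqrt{1+\log L}$. For any $k$, Lemma 3 gives, for all $\pi$,

$$\rho(n-m(\pi))^2-\mathcal E-\tfrac32n\,g(\mathbf\Pi)\le\Phi(\pi)\le\rho(n-m(\pi))^2+\mathcal E.$$

Every candidate $\pi$ has $\Phi(\pi)\le\Phi(\hat\pi)$. Using $nm\le n^2-(n-m)^2\le2nm$, we obtain

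$$m(\hat\pi)\le2m(\pi)+\frac{2\mathcal E+2n\,g(\mathbf\Pi)}{\rho n}.\tag{A.4}$$

Now let $k\ge2$, so that $L=1$. Take $\hat{\mathbf D}$ from Lemma 4, and let $\pi$ be the corresponding candidate (2). Comparing $\pi$ with the identity in (2) and applying Lemma 3 to both sides gives

$$\rho\,m(\pi)\operatorname{tr}\hat{\mathbf D}+\tfrac34n\,g(\mathbf\Pi)\le Cn^{3/2}.$$

Since $\operatorname{tr}\hat{\mathbf D}\ge cn$, we get $m(\pi)\le C\sqrt n/\rho$ and $g(\mathbf\Pi)\le C\sqrt n$. The claim follows from (A.4). ∎

### A.2 Theorem 2(b)

Fix $\eta>0$. Consider $\pi$ with $m=m(\pi)\ge\eta n$ and fixed set $S$. The sum $Y_\pi=\sum_{e\not\subset S}a_eb_{\pi(e)}$ has $N\ge m(n-1)/2$ terms. Its mean is at most $n$, because $\pi(e)=e\not\subset S$ only when $e$ is a 2-cycle of $\pi$.

By Lemma 1 and a union bound, with high probability $\sum_{e\not\subset S}a_eb_e\ge\rho N-Cn^{3/2}$ for all $2^n$ sets $S$. By (A.2), (A.3) and Lemma 2, the inequality $\Phi(\pi)\ge\Phi(\mathrm{id})$ then implies

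$$Y_\pi-\mathbb EY_\pi\ge\rho N+\tfrac12\sqrt n\,h(\pi)-Cn^{3/2}.$$

Apply Lemma 1 with $t=\sqrt{(4-2k+\epsilon)\log n/n}\le\rho$. Here $t\sqrt n\to\infty$ and $tn^{3/2}=o(t^2N)$. Given $\mathbf X$, the last event therefore has probability at most

$$\exp\big\{-h(\pi)-(1-o(1))t^2N/2\big\}\le e^{-h(\pi)}L^{-m}n^{-\epsilon m/5}.$$

By Lemma 2, the sum over all such $\pi$ is at most $\sum_{m\ge\eta n}e^{Cn}n^{-\epsilon m/5}\to0$. ∎

### A.3 Theorem 1(a)

By Sections A.1 and A.2, $m(\hat\pi)=o(n)$ with high probability. We show that this, together with $n\rho^2\ge(4-k+\epsilon)\log n$, implies $\hat\sigma=\mathrm{id}$.

We first check the alignment. Put $\mathbf H=\hat{\mathbf W}-\mathbf W_*$ and $y_i=\|(\hat{\mathbf X}_1\mathbf H)_i\|$. We have $y_i\le C\|\mathbf H\|$ and $\sum_iy_i^2\ge cn\|\mathbf H\|^2$, so $\sum_iy_i\ge cn\|\mathbf H\|$. The choice of $\hat{\mathbf W}$ and the triangle inequality give

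$$0\ge\langle\mathbf C_{\hat{\mathbf W}}-\mathbf C_*,\hat{\mathbf\Pi}\rangle\ge\sum_iy_i-2\sum_{i:\hat\pi(i)\ne i}y_i-2\operatorname{tr}\mathbf C_*\ge(c-o(1))n\|\mathbf H\|-C\sqrt n.$$

Thus $\|\mathbf H\|\le Cn^{-1/2}$, and (A.2) also holds for $\mathbf C_{\hat{\mathbf W}}$. So the identity is admissible, and every admissible $\pi$ has $\max_i\|X_i-X_{\pi(i)}\|\le Cr$.

Now let $\pi,\pi'$ move sets $T,T'$ of sizes $m,m'$. Then

$$\langle a(\mathbf\Pi-\mathbf I)b,\mathbf\Pi'-\mathbf I\rangle=\sum_{i\in T',\,j\in T}a_{ij}\big(b_{\pi'(i)\pi(j)}-b_{i\pi(j)}-b_{\pi'(i)j}+b_{ij}\big).$$

There are at most $n^{m+m'}$ such pairs of permutations. Apply Lemma 1 with $s=2(m+m')\log n$, and then (A.3), noting that $\max_i\tau_i\le C\rho$. With high probability, for all $\pi,\pi'$,

$$\langle\hat a(\mathbf\Pi-\mathbf I)\hat b,\mathbf\Pi'-\mathbf I\rangle\le C\rho mm'+C\sqrt{mm'(m+m')\log n}.$$

Take $\pi=\pi_t$ and $\pi'=\pi_{t+1}$. Optimality in (3) and Lemma 5 give

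$$0\le\langle\hat a\mathbf\Pi\hat b,\mathbf\Pi'-\mathbf I\rangle\le-\delta\rho nm'+C\rho mm'+C\sqrt{mm'(m+m')\log n}.$$

If $m\le m(\hat\pi)=o(n)$ and $m'\ge\max\{1,m/2\}$, the last two terms are $o(\rho nm')$, which is a contradiction. Each step therefore at least halves the number of errors, and none remain after $\lceil\log_2n\rceil$ steps. ∎

### A.4 Technical lemmas

**Lemma 1.** *Let $Y=\sum_{e,f}w_{ef}a_eb_f$, where $w$ is an integer matrix whose absolute row and column sums are at most $8$. Put $N=\sum w_{ef}^2$. Given $\mathbf X$, we have $\mathbb EY=\rho\sum_ew_{ee}$ and*

$$\log\mathbb Ee^{t(Y-\mathbb EY)}\le(1+C\rho+C|t|)\,t^2N/2\qquad(|t|\le c).$$

*Moreover, $\mathbb P(|Y-\mathbb EY|>C\sqrt{Ns})\le2e^{-s}$ for every $s>0$.*

*Proof.* By independence,

$$\operatorname{Var}Y=\sum_{e\ne f}(w_{ef}^2+\rho^2w_{ef}w_{fe})+\sum_ew_{ee}^2\operatorname{Var}(a_eb_e)\le(1+C\rho)N.$$

Consider a sum of $N$ variables, each bounded by $B$, with a dependency graph of maximum degree $D$. Its $j$th cumulant is at most $2^{j-1}j^{j-2}N(D+1)^{j-1}B^j$ in absolute value (Féray et al., 2016, Chapter 9). Our $Y$ has at most $N$ nonzero terms, and $B$ and $D$ are constants. So the terms of order $j\ge3$ in the cumulant series total at most $CN|t|^3$, which proves the first bound.

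For the tail bound, take $t=\pm\sqrt{s/N}$ if $s\le c^2N$. Otherwise use $|Y-\mathbb EY|\le CN$. ∎

**Lemma 2.** *Let $K(z,z')=e^{-\sqrt n\|z-z'\|}$. With high probability, for all $\pi$ and $m$,*

$$\sum_{i,v}K(Z_i,Z_v)\le CnL,\qquad\sum_{\pi':m(\pi')=m}e^{-h(\pi')}\le e^{Cn}L^m,\qquad h(\pi)\le\sqrt n\,g(\mathbf\Pi)+Cn.$$

*Proof.* Condition 2 gives $\int e^{-c\sqrt n\|\xi-\xi'\|}dF(\xi')\le Cn^{-k/2}$ for $\xi\in\mathcal X$. Thus $\sum_{i,v}e^{-c\sqrt n\|X_i-X_v\|}$ has mean at most $CnL$ and variance at most $C(n^{2-k/2}+n^{3-k})\le CnL^2$. Chebyshev's inequality proves the first claim.

The kernel $K$ is positive definite and orthogonally invariant. By the Cauchy–Schwarz inequality, $\sum_{i,v}K(\mathbf O^\top Z_i,Z_v)\le CnL$ for every orthogonal $\mathbf O$. Fix $\mathbf O$ and a set $T$ of size $m\ge1$, and sum over the permutations that move exactly $T$. Since $K\le1$, the inequality of arithmetic and geometric means gives

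$$\sum_{\pi'}\prod_iK(\mathbf O^\top Z_i,Z_{\pi'(i)})\le\prod_{i\in T}\sum_vK(\mathbf O^\top Z_i,Z_v)\le(CnL/m)^m\le e^{Cn}L^m.$$

Summing over $T$ and $\mathbf O\in\mathcal W$ proves the second claim.

For the third, let $\mathbf W$ attain $g(\mathbf\Pi)$, and let $\mathbf O$ be a net point nearest to $\mathbf W_1\mathbf W\mathbf W_2^\top$. Then $\|\mathbf O^\top Z_i-Z_v\|\le\mathbf C_{\mathbf W}(i,v)+C(\tau_i+\tau_v)$. Now use (A.1). ∎

**Lemma 3.** *With high probability, for all $\mathbf D,\mathbf D'\in\mathcal D$,*

$$\big|\langle\hat a\mathbf D\hat b,\mathbf D'\rangle-\rho\operatorname{tr}\mathbf D\operatorname{tr}\mathbf D'\big|\le Cn^{3/2}\sqrt{1+\log L}+\tfrac n4\big(g(\mathbf D)+g(\mathbf D')\big).$$

*Proof.* The sum $\langle a\mathbf\Pi b,\mathbf\Pi'\rangle=\sum_{i,j}a_{ij}b_{\pi'(i)\pi(j)}$ has mean $\rho\operatorname{tr}\mathbf\Pi\operatorname{tr}\mathbf\Pi'+O(n)$. Apply Lemma 1 with

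$$s=C_1n(1+\log L)+h(\pi)+h(\pi').$$

For $C_1$ large, Lemma 2 shows that the failure probabilities sum to $o(1)$ over all $\pi,\pi'$. Every deviation is then at most $Cn\sqrt s$. The inequality $Cn\sqrt h\le\sqrt n\,h/4+C^2n^{3/2}$, the last claim of Lemma 2, and (A.3) give the result for permutation matrices.

By Birkhoff's theorem, $\mathbf D$ and $\mathbf D'$ are averages of permutation matrices. The expression inside the absolute value is bilinear and $g$ is concave, so the bound extends to $\mathcal D$. ∎

**Lemma 4.** *Let $k\ge2$. There is a constant integer $j$ such that, with high probability, the solution of (1) for $\mathbf W_*$ and $\lambda=2^jn^{-1/2}$ satisfies $\operatorname{tr}\hat{\mathbf D}\ge cn$ and $g(\hat{\mathbf D})\le C\sqrt n$.*

*Proof.* Comparing with $\mathbf I$ in (1) gives $g(\hat{\mathbf D})\le\operatorname{tr}\mathbf C_*+\lambda n\le C\sqrt n$. First-order optimality gives $\langle\mathbf C_*+2\lambda\hat{\mathbf D},\mathbf I-\hat{\mathbf D}\rangle\ge0$. By (A.1) and (A.2), this implies

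$$2\lambda\operatorname{tr}\hat{\mathbf D}\ge\sum_{i,v}\hat{\mathbf D}_{iv}\|Z_i-Z_v\|+2\lambda\|\hat{\mathbf D}\|_F^2-C_1\sqrt n,$$

where $C_1$ does not depend on $j$.

By Lemma 2, at most $C_2n$ pairs satisfy $\|Z_i-Z_v\|\le2(C_1+1)n^{-1/2}$. If $\hat{\mathbf D}$ has mass at least $n/2$ outside these pairs, the first term on the right is at least $(C_1+1)\sqrt n$. Otherwise $\|\hat{\mathbf D}\|_F^2\ge n/(4C_2)$, and the second term is at least $(C_1+1)\sqrt n$ once $2^j\ge2C_2(C_1+1)$. In both cases $\operatorname{tr}\hat{\mathbf D}\ge n/2^{j+1}$. ∎

**Lemma 5.** *Let $k<4$ and $n\rho^2\ge(4-k+\epsilon)\log n$, and fix a constant $C_0$. There is $\delta>0$ such that, with high probability, every $\pi$ with $\max_i\|X_i-X_{\pi(i)}\|\le C_0r$ satisfies*

$$\langle\hat a\hat b,\mathbf I-\mathbf\Pi\rangle\ge\delta\rho n\,m(\pi).$$

*Proof.* We first replace $\hat a\hat b$ by $ab$. Let $a'_{ij}=\partial_p\psi(\mathbf A_1(i,j),\mathbf P_{ij})$, and define $b'$ similarly. Taylor's theorem gives

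$$\hat a_{ij}=a_{ij}+a'_{ij}(\mathbf R_1)_i^\top\mathbf JZ_j+O(\tau_j+n^{-1}\log n),$$

and likewise for $\hat b$. By (A.1), with sums over $j\ne i,v$,

$$(\hat a\hat b-ab)_{iv}=(\mathbf R_1)_i^\top\mathbf J\sum_jZ_ja'_{ij}b_{vj}+(\mathbf R_2)_v^\top\mathbf J\sum_jZ_ja_{ij}b'_{vj}+O(\sqrt n).$$

Each sum has independent bounded terms of mean $O(\rho)$. By Hoeffding's inequality, all these sums are $O(\rho n+\sqrt{n\log n})$. Hence every entry of $\hat a\hat b-ab$ is $O(\sqrt n+\rho\sqrt{n\log n})=o(\rho n)$, and it suffices to treat $ab$.

A *chain* of length $\ell$ is a sequence $i_0,\dots,i_\ell$ whose consecutive latent positions are within distance $C_0r$. It is *open* if its vertices are distinct. It is *closed* if $\ell\ge2$ and the only repetition is $i_\ell=i_0$. Its score is

$$Y=\sum_{l=0}^{\ell-1}\sum_ja_{i_lj}\big(b_{i_lj}-b_{i_{l+1}j}\big).$$

Fix an integer $\ell_0>8/\epsilon$. Each nontrivial cycle of $\pi$ is either a closed chain of length less than $2\ell_0$, or can be cut into open chains with lengths in $[\ell_0,2\ell_0)$. The scores of these chains sum to $\langle ab,\mathbf I-\mathbf\Pi\rangle$, and their lengths sum to $m(\pi)$. So it suffices to show that all such chains have $Y\ge\delta\ell\rho n$.

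Indices $j$ on the chain contribute $O(1)$ to $Y$. The remaining terms have mean $\ell\rho n+O(1)$ and satisfy Lemma 1 with $N\le2\ell n$. Put $\rho_0^2=(4-k+\epsilon)\log n/n$ and take $t=-\rho_0/2$. For small $\delta$,

$$\mathbb P(Y<\delta\ell\rho n\mid\mathbf X)\le\exp\{-(1-2\delta-o(1))\ell n\rho_0^2/4\}\le n^{-\ell(1-k/4+\epsilon/8)}.$$

By Condition 2, the expected numbers of closed and open chains of length $\ell$ are at most $n^{1+(\ell-1)(1-k/2)+o(1)}$ and $n^{1+\ell(1-k/2)+o(1)}$. The expected numbers that fail are therefore at most

$$n^{k(2-\ell)/4-\ell\epsilon/8+o(1)}\qquad\text{and}\qquad n^{1-\ell\epsilon/8+o(1)}.$$

The first tends to zero because $\ell\ge2$, and the second because $\ell\ge\ell_0$. ∎

## B Proof of the lower bounds in Theorems 1 and 2

Throughout this appendix we reveal $\mathbf X$. Given $\mathbf X,\mathbf A_1,\sigma$, the entries $\mathbf A_2(\sigma(e))$ are independent Bernoulli variables with means

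$$q_e=\mathbf P_e+\rho(\mathbf A_1(e)-\mathbf P_e).$$

An observer who knows $\mathbf X$ can lower the correlation to any $\rho'<\rho$ by resampling each entry of $\mathbf A_1$ with probability $1-\rho'/\rho$. In Theorems 1(b) and 2(c) we may therefore assume that $n\rho^2$ equals the stated bound. After decreasing $\epsilon$, we may also assume that this bound is positive. In particular $n^{-1/2}=o(\rho)$.

### B.1 Theorem 1(b)

We count transpositions that increase the likelihood, following Ganassali (2022) and Wu et al. (2022). Let $n\rho^2=\beta\log n$ with $\beta=4-k-\epsilon$. Let $T$ be the set of unrevealed vertices, and take $\sigma=\mathrm{id}$.

The log-likelihood ratio for exchanging $i$ and $v$ is $\sum_{j\ne i,v}y_j^{iv}$, where

$$y_j^{iv}=-\big(\mathbf A_2(i,j)-\mathbf A_2(v,j)\big)\big(\operatorname{logit}q_{ij}-\operatorname{logit}q_{vj}\big).$$

Call $i,v$ *close* if $\|X_i-X_v\|\le n^{-1/2}$. For a close pair, uniformly,

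$$q_{ij}-q_{vj}=\rho\sqrt{\mathbf P_{ij}(1-\mathbf P_{ij})}\,(a_{ij}-a_{vj})+o(\rho),\qquad y_j^{iv}=-\rho(a_{ij}-a_{vj})(b_{ij}-b_{vj})+o(\rho).$$

Also $\mathbb E[y_j^{iv}\mid\mathbf X,\mathbf A_1]=-(q_{ij}-q_{vj})(\operatorname{logit}q_{ij}-\operatorname{logit}q_{vj})$. Thus, given $\mathbf X$, for distinct $v,w$ close to $i$,

$$\mathbb Ey_j^{iv}=-(2+o(1))\rho^2,\quad\operatorname{Var}y_j^{iv}=(4+o(1))\rho^2,\quad\operatorname{Cov}(y_j^{iv},y_j^{iw})=(1+o(1))\rho^2.$$

By Hoeffding's inequality, with high probability the terms with $j\in T$ total $O(\sqrt{\log n})$ for every close pair.

For $i,v\in T$, let $E_{iv}$ be the event that the pair is close and $\sum_{j\notin T}y_j^{iv}\ge(\log n)^{3/4}$. Condition only on $(X_j)_{j\notin T}$. The events for disjoint pairs are then independent.

We use Kolmogorov's exponential lower bound (Stout, 1974, Theorem 5.2.2). It states that a sum of independent centered variables bounded by $B$, with total variance $s^2$, exceeds $zs$ with probability at least $e^{-(1+o(1))z^2/2}$ whenever $z\to\infty$ and $zB/s\to0$. Here $z^2=(1+o(1))\beta\log n$ and $B/s=O(n^{-1/2})$. Together with Condition 2, this gives

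$$\mathbb P(E_{iv})\ge n^{-k/2-\beta/2-o(1)}.$$

For two overlapping close pairs, $\sum_{j\notin T}(y_j^{iv}+y_j^{iw})$ has mean $-(4+o(1))n\rho^2$ and variance $(10+o(1))n\rho^2$. Bernstein's inequality gives

$$\mathbb P(E_{iv}\cap E_{iw})\le n^{-k-4\beta/5+o(1)}.$$

Let $N$ count the events $E_{iv}$ that occur. Then $\mathbb EN\ge n^{\epsilon/2-o(1)}$ and

$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac1{\mathbb EN}+n^{-1+\beta/5+o(1)}\to0.$$

So with high probability some transposition inside $T$ has larger likelihood than $\sigma$. The prior is uniform, so maximum likelihood has the largest probability of success, and that probability tends to zero. ∎

### B.2 The lower bound in Theorem 2(a)

Let $k=2$. Take a $Cn^{-1/2}$-partition with at most $n/2$ cells, and pair up the vertices within each cell. At least half of the vertices are paired.

If $x$ is paired with $x'$, reveal $\sigma$ outside $\{x,x'\}$. Two equally likely hypotheses remain. Their Kullback–Leibler divergence is at most

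$$C\sum_j(q_{xj}-q_{x'j})^2\le C(1+n\rho^2).$$

By the Bretagnolle–Huber inequality, every test errs with probability at least $\tfrac14e^{-C(1+n\rho^2)}$. This is bounded away from zero when $n\rho^2=O(1)$. ∎

### B.3 Theorem 2(c)

We bound the posterior mass near $\sigma$ by a first moment, in the spirit of Vassaux and Massoulié (2025), and then pass to lists.

Write $n\rho^2=4(1-\epsilon')\log L$ with $0<\epsilon'<1$. Take an $n^{-1/2}$-partition, whose cells we may assume are balanced, and reveal the cell of every vertex of the second graph. After relabeling, $\sigma$ is uniform on the group $\mathcal G$ of cell-preserving permutations. We have $|\mathcal G|\ge(cL)^n$, and at most $2^n(CL)^{(1-\alpha)n}$ elements have exactly $\alpha n$ fixed points.

Let $\bar P_e$ be the edge probability between the centers of the cells of the endpoints of $e$. Put $z_e=\psi(\mathbf A_2(e),\bar P_e)$ and $u_e=\psi(q_e,\bar P_e)=\rho a_e+O(n^{-1/2})$. Relative to independent Bernoulli$(\bar P_e)$ entries for $\mathbf A_2$, the likelihood of $\pi\in\mathcal G$ is

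$$\mathcal R_\pi=\prod_e(1+u_ez_{\pi(e)}).$$

The average $\bar{\mathcal R}$ over $\mathcal G$ is the density of the actual conditional law of $\mathbf A_2$. Hence $\mathbb P(\bar{\mathcal R}\le e^{-n})\le e^{-n}$.

By symmetry, we may compute with $\sigma=\mathrm{id}$, so that $\mathbb E[z_e\mid\mathbf A_1]=u_e$. Let $\pi$ have a fixed set $S$ of size $\alpha n$. We treat the factors with $e\subset S$ separately from the rest.

The variables $\log(1+u_ez_e)$ are independent and of size $O(\rho)$, with mean $(\tfrac12+o(1))\rho^2$. By Hoeffding's inequality and a union bound, with high probability, for all $S$,

$$\prod_{e\subset S}(1+u_ez_e)\le L^{((1-\epsilon')\alpha^2+o(1))n}.$$

For the other factors, conditioning on $\mathbf A_1$ gives

$$\mathbb E\prod_{e\not\subset S}(1+u_ez_{\pi(e)})=\mathbb E\prod_{e\not\subset S}(1+u_eu_{\pi(e)})\le e^{C\rho n^{3/2}}\,\mathbb E\exp\Big(\rho^2\sum_{e\not\subset S}a_ea_{\pi(e)}\Big).$$

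Lemma 1, applied with $b=a$ and $t=\rho^2$, bounds the last expectation by $\exp(\rho^2n+C\rho^4n^2)$. So the whole expression is $L^{o(n)}$.

Fix $0<\delta<\min\{\epsilon',\eta/2\}$. The convex function $-\alpha+(1-\epsilon')\alpha^2$ is at most $-\delta+\delta^2$ on $[\delta,1]$. Sum the preceding bounds over $\pi$ with $\alpha\ge\delta$, apply Markov's inequality, and divide by $|\mathcal G|\bar{\mathcal R}$. With high probability,

$$\text{the permutations agreeing with }\sigma\text{ at }\delta n\text{ or more vertices have posterior mass at most }L^{-(\delta-2\delta^2)n}.\tag{B.1}$$

Now fix a scheme and its internal randomness, and truncate each list to length $L^{1-\eta}$. A *cylinder* is the set of permutations that take prescribed values from these lists at $\lceil\delta n\rceil$ prescribed vertices. Allowing every possible message, the data determine at most $L^{((1-\eta)\delta+o(1))n}$ cylinders.

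Suppose at least $\delta n$ truncated lists contain their true match. Then $\sigma$ lies in one of these cylinders, and under (B.1) that cylinder has posterior mass at most $L^{-(\delta-2\delta^2)n}$. All cylinders with such small mass together have posterior mass at most

$$L^{-(\eta\delta-2\delta^2-o(1))n}\to0.$$

Thus $\mathbb P(\mathrm{rk}\le L^{1-\eta})\le\delta+o(1)$, and $\delta$ can be arbitrarily small. ∎

## C Proof of Theorem 3

### C.1 Part (a)

Let $\mathcal N=\{(i,v):\|X_i-X_v\|\le Cr\}$. With high probability, $\mathcal N_{\mathbf W_*}$ is a subset of $\mathcal N$ that contains every pair $(i,i)$. Also, each row and column of $\mathcal N$ has at most $L_*=Cn^{1-k/2}(\log n)^k$ elements. A subscript $\mathcal N$ denotes a principal submatrix.

Let $\mathbf V$ have entry $\mathbf P_{ij}(1-\mathbf P_{ij})$ at position $((i,i),(j,j))$ and zeros elsewhere. We claim that

$$\big\|\big((\mathbf A_1-\hat{\mathbf P}_1)\otimes(\mathbf A_2-\hat{\mathbf P}_2)\big)_{\mathcal N}-\rho\mathbf V\big\|=O_p\big(\sqrt{nL_*\log n}\big)=o_p(\rho n).\tag{C.1}$$

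We first remove the estimation error. Let $\mathbf E_s$ be $\mathbf A_s-\mathbf P$ with its diagonal set to zero. Then

$$\mathbf A_s-\hat{\mathbf P}_s=\mathbf E_s+(\mathbf P-\hat{\mathbf P}_s)-\operatorname{diag}\mathbf P.$$

Both $\mathbf E_s$ and $\mathbf A_s-\hat{\mathbf P}_s$ have norm $O(\sqrt n)$, so the diagonal terms contribute $O(\sqrt n)$.

By (A.1), $\mathbf P-\hat{\mathbf P}_s$ is a sum of $2d$ matrices $yz^\top$ with $\|y\|_\infty\|z\|_\infty\le C\sqrt{\log n/n}$. Each index occurs at most $L_*$ times in either coordinate of $\mathcal N$. So for any $\mathbf H$,

$$\|(yz^\top\otimes\mathbf H)_{\mathcal N}\|\le\|y\|_\infty\|z\|_\infty L_*\|\mathbf H\|,$$

and the same holds with the factors exchanged. These terms contribute $O(L_*\sqrt{\log n})$, which is within the claimed bound.

It remains to consider

$$(\mathbf E_1\otimes\mathbf E_2)_{\mathcal N}=\sum_{e,f}\mathbf E_1(e)\mathbf E_2(f)\,(\mathbf\Theta_e\otimes\mathbf\Theta_f)_{\mathcal N},$$

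where $\mathbf\Theta_e$ is the adjacency matrix of the single edge $e$. The terms with $e=f$ occupy two kinds of position. Those at $((i,i),(j,j))$ form a symmetric matrix with independent bounded entries, which is within $O_p(\sqrt n)$ of $\rho\mathbf V$. Those at $((i,j),(j,i))$ form a matrix of norm at most $1$.

For the terms with $e\ne f$, let $I$ be a uniformly random set of vertex pairs. Their sum is four times the average over $I$ of the sum restricted to $e\in I$ and $f\notin I$.

Fix $I$, and condition on $\mathbf H=\sum_{e\in I}\mathbf E_1(e)\mathbf\Theta_e$. The restricted sum is $\sum_{f\notin I}\mathbf E_2(f)\mathbf M_f$ with $\mathbf M_f=(\mathbf H\otimes\mathbf\Theta_f)_{\mathcal N}$. Its coefficients are independent, centered and bounded by $1$. By the matrix Hoeffding inequality (Tropp, 2012), its expected norm is at most $C\sqrt{\log n}\,\|\sum_f\mathbf M_f^2\|^{1/2}$.

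Put $\mathcal N_v=\{i:(i,v)\in\mathcal N\}$. The matrix $\sum_f\mathbf M_f^2$ is block diagonal, and its block for $v$ is dominated by

$$\sum_w\mathbf H[\mathcal N_v,\mathcal N_w]\,\mathbf H[\mathcal N_w,\mathcal N_v]\preceq L_*\,\mathbf H^2[\mathcal N_v,\mathcal N_v].$$

Since $\mathbb E\|\mathbf H\|\le C\sqrt n$, this proves (C.1). The bound passes to the principal submatrix indexed by $\mathcal N_{\mathbf W_*}$, even though that set depends on the data.

The nonzero block of $\mathbf V$ has entries bounded above and below by positive constants. Its unit Perron vector $\phi$ therefore has entries of order $n^{-1/2}$. For small $c$, subtracting $cn\phi\phi^\top$ leaves a nonnegative matrix that still has Perron vector $\phi$. So $\mathbf V$ has a spectral gap of at least $cn$.

By (C.1) and the Davis–Kahan theorem, the eigenvector $u$ for $\mathbf W_*$ is within $o(1)$ of $\pm\phi$, extended by zeros. The corresponding candidate $\pi$ satisfies

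$$\sum_iu_{i,\pi(i)}^2\ge\sum_iu_{ii}^2=1-o(1).$$

Hence $\sum_{i:\pi(i)=i}\phi_i^2=1-o(1)$, and so $m(\pi)=o(n)$. Also $g(\mathbf\Pi)\le nr$ because $\pi$ is admissible. Since $k<2$, (A.4) gives $m(\hat\pi)=o(n)$. Section A.3 then gives $\hat\sigma=\sigma$. ∎

### C.2 Part (b)

We use the following bound of Schramm and Wein (2022, Sections 2.3 and 2.5). Suppose binary observations are conditionally independent given their random means $\theta_e\in[p_1,1-p_1]$. Then polynomials $f$ of degree at most $D$ satisfy

$$\mathbb E(f-y)^2\ge\mathbb Ey^2-\sum_{|\alpha|\le D}p_1^{-2|\alpha|}\kappa_\alpha^2.\tag{C.2}$$

Here $\alpha$ ranges over sets of observations, and $\kappa_\alpha$ is the joint cumulant of $y$ and $(\theta_e)_{e\in\alpha}$. Their statement takes $y$ to be a function of $\theta$. This is no restriction, because replacing $y$ by $\mathbb E[y\mid\theta]$ changes neither $\mathbb E[fy]$ nor the cumulants.

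Let $\chi_e$ be independent uniform signs. Give the pair $e$ of the first graph and the pair $\sigma(e)$ of the second graph the common mean

$$\mathbf P_e+\chi_e\sqrt{\rho\,\mathbf P_e(1-\mathbf P_e)}.$$

Conditionally independent observations with these means have the law in Definition 2, and we may take $p_1=p_0/2$. Given the cells, the $X_i$ remain independent, and $\sigma$ is an independent uniform cell-preserving bijection.

Let $M$ be the number of cells. Put $\ell=n\Delta^k$ and $\bar\rho=\max\{\rho,\Delta^2\}$. By the choice of $\zeta$, the cell size $\ell$ is a positive power of $n$, and

$$\gamma=\max\{\ell M\Delta^2,\ M\bar\rho^2\}$$

is at most a negative power of $n$. We have $\kappa_\emptyset=\mathbb Ey=\Theta(1/\ell)$. It therefore suffices to show that the nonempty $\alpha$ contribute $o(\ell^{-2})$ to (C.2).

Fix $\alpha$ with $|\alpha|=t\ge1$, where $t=o(\ell)$. Let $\nu$ be its number of vertices other than $x$ and $v$, counting the two graphs separately. Let $\omega$ be the number of cells it meets other than the cell of $x$.

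The pairs of $\alpha$ define a graph on these $\omega+1$ cells. If that graph is disconnected, the variables split into two independent families and $\kappa_\alpha=0$. Assume it is connected. We will show that

$$\kappa_\alpha^2\le(Ct)^{Ct}\,\ell^{-2-\nu}M^{-\omega}\gamma^{t/2}.\tag{C.3}$$

Subtract from each $\theta_e$ the edge probability between the centers of its cells. This does not change $\kappa_\alpha$. For $B\subset\alpha$, let $K_B(\sigma)$ be the joint cumulant of $(\theta_e)_{e\in B}$ given $\sigma$. Since $y$ is determined by $\sigma$, the law of total cumulance (Brillinger, 1969) gives

$$\kappa_\alpha=\sum_{\mathcal B}\kappa\big(y,(K_B(\sigma))_{B\in\mathcal B}\big),$$

where $\mathcal B$ ranges over the partitions of $\alpha$. Two observations restrict the nonzero terms.

1. If a block contains pairs from only one graph, then $K_B$ does not depend on $\sigma$, and the term vanishes.
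2. $K_B(\sigma)=0$ unless $B$ becomes connected when each vertex $i$ is identified with $\sigma(i)$.

A cumulant of $j$ variables is a signed sum of at most $j^{2j}$ products of moments. Expanding the outer cumulants thus leaves at most $(Ct)^{Ct}$ terms of the form

$$\mathbb E\Big[y(\sigma_0)\prod_{B\in\mathcal B}K_B(\sigma_B)\Big],$$

where each $\sigma_B$ is one of several independent copies $\sigma_0,\sigma_1,\dots$ of $\sigma$.

For each block $B$, record which of its vertices in the first graph are mapped by $\sigma_B$ to which of its vertices in the second. There are at most $(2t+1)^{2t}$ such patterns. Fix a pattern with a nonzero contribution, and let $\Gamma$ be the set of all its identified vertex pairs together with $(x,v)$. Each distinct constraint on a copy of $\sigma$ has conditional probability at most $C/\ell$. So the pattern occurs together with $y(\sigma_0)=1$ with probability at most $(C/\ell)^{|\Gamma|}$.

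Call two pairs in the same block a *double* if the pattern identifies them, and call the other pairs *single*. Let there be $t_2$ doubles and $t_1=t-2t_2$ singles. Expand each $K_B$ into moments and average over the signs first. A single contributes at most $C\Delta$. A double contributes at most $C(\rho+\Delta^2)$ if it stays in one moment, and at most $C\Delta^2$ if it is split. Hence

$$|\kappa_\alpha|\le(Ct)^{Ct}\max\ \ell^{-|\Gamma|}\Delta^{t_1}\bar\rho^{\,t_2},$$

where the maximum is over the contributing patterns.

We claim that each such pattern satisfies

$$\omega\le t_1+t_2,\qquad\nu\le2(|\Gamma|-1)+t_1.$$

The first inequality holds because the connected graph on cells has at most $t_1+t_2$ distinct edges.

For the second, $\Gamma$ touches at most $2(|\Gamma|-1)$ vertices other than $x$ and $v$. By observations 1 and 2, each untouched vertex is joined to a touched one by a path in $\alpha$. Assign to it the first edge of a shortest such path. This assignment is injective. The assigned edges are single, because both endpoints of a double are touched. So there are at most $t_1$ untouched vertices, which proves the claim.

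It follows that

$$\ell^{-2|\Gamma|}\Delta^{2t_1}\bar\rho^{\,2t_2}\le\ell^{-2-\nu}M^{-\omega}(\ell M\Delta^2)^{t_1}(M\bar\rho^2)^{t_2}.$$

Since $t_1+t_2\ge t/2$, this proves (C.3).

Finally, count the sets $\alpha$ with given $t,\nu,\omega$ by choosing their cells, then their vertices, then their pairs. There are at most $(Ct)^{Ct}M^\omega\ell^\nu$ of them, and $\nu\le2t$ and $\omega\le t$. For $D=n^c$ with $c$ small enough,

$$\sum_{1\le|\alpha|\le D}p_1^{-2|\alpha|}\kappa_\alpha^2\le\ell^{-2}\sum_{t=1}^D\big((Ct)^C\sqrt\gamma\big)^t=o(\ell^{-2}).$$

Substituting this into (C.2) completes the proof. ∎
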